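# THE BOUNDED COMPONENTS OF AN UNBOUNDED AFFINE SCALING SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the long-step affine scaling method diverges on a linear program, some components of the iterates may stay bounded. We show that the divergent components determine a second linear program, the residual problem. If its objective is not constant, which is the case for almost every cost vector, then the bounded components converge. Their limit solves the residual problem if the step fraction is at most 2/3 or the primal is nondegenerate. The restriction on the objective cannot be dropped. For every step fraction we give a primal nondegenerate problem on which the bounded components approach a two-cycle from an open set of starting points, and another on which they behave chaotically from suitable starting points.

## §1. Introduction

This paper studies the affine scaling method of Dikin [4], with the long step of [15], on an unbounded linear program. Wei [16] divided the components of a divergent sequence into bounded and unbounded ones. He stated that the normalized scaled direction tends to $0$ on the former and to $-1/\sqrt l$ on each of the $l$ latter. This suggests that the bounded components come to rest. But the step lengths compensate for the small direction, and the bounded components may be the ones that fix them. We ask whether these components converge, and what their limit is.

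For a problem with an optimal solution, the iterates converge for every step fraction $\alpha\in(0,1)$ [13], and the limit is optimal if $\alpha\le 2/3$ [14]. For larger $\alpha$ the limit can be nonoptimal [8], and the dual estimates can oscillate [7] or be chaotic [3]; see also [2]. None of these results covers divergent sequences. The closest result we know concerns a different algorithm: the primal-dual hybrid gradient method, whose divergent iterates are governed by an auxiliary linear program [1].

In Section 3 we show that a divergent sequence splits into levels of growth, and that each level adds a linear term to the objective. If the resulting objective is not constant, the remaining components converge. They minimize it if $\alpha\le2/3$ or the primal is nondegenerate. The $-1/\sqrt l$ law of [16] is false as stated, but holds within each level. In Section 4 we show that when the resulting objective is constant, the bounded components can oscillate forever, however small $\alpha$ is.

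Several ideas are borrowed. The potential argument in Lemma 3.5 is that of [14], as simplified in [9, 10], adapted here to a perturbed cost. The normalized iteration in Lemma 3.4 is a damped form of the FOCUSS iteration [6]. Limits at infinity are described by ordered lists of rays in [5].

## §2. Algorithm

This section fixes the notation and defines the residual problem. The LP problem is

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{2.1}$$

where $A$ is $m\times n$ of rank $m$. Let $S$ be its feasible region and $L=\ker A$. For $x>0$ put

$$D=\operatorname{diag}(x),\qquad y=(AD^2A^T)^{-1}AD^2c,\qquad r(x,c)=c-A^Ty .$$

Thus $r(x,c)$ is the only vector $r\in c+L^\perp$ with $D^2r\in L$. As in [16], the *condition F* (primal nondegeneracy) means that $AD^2A^T$ is nonsingular at every $x\in S$.

**Algorithm A.** Fix $\alpha\in(0,1)$ and a positive point $x^0\in S$. Given $x^k$, compute $r^k=r(x^k,c)$. Stop if $r^k\le0$. Otherwise set

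$$\lambda_k=\frac{\alpha}{\max_j x_j^kr_j^k},\qquad x^{k+1}=x^k-\lambda_kD_k^2r^k. \tag{2.2}$$

An infinite sequence generated in this way is called a *run*. An index attaining the maximum is *blocking*; its component is multiplied by $1-\alpha$. The direction considered in [16] is $p^k=D_kr^k/\|D_kr^k\|$.

Norms are Euclidean, $e$ is the vector of ones, and $C$ denotes positive constants independent of $x$ and $k$. We use two known estimates, valid for all $x>0$:

$$\|(AD^2A^T)^{-1}AD^2\|\le C, \tag{2.3}$$

$$\|D^2r(x,c)\|\le C\|Dr(x,c)\|^2. \tag{2.4}$$

The first is in [11, 12]. The second, in which $C$ depends on $c$, goes back to [13]. To verify it, let the columns of $W$ be a basis of $L$. The Cauchy–Binet formula gives

$$D^2r=W(W^TD^{-2}W)^{-1}W^Tc=\sum_\zeta\omega_\zeta(x)(c^T\zeta)\zeta,$$

with weights $\omega_\zeta(x)\ge0$ and a fixed finite set of vectors $\zeta$. Compare this with $\|Dr\|^2=c^TD^2r=\sum\omega_\zeta(x)(c^T\zeta)^2$.

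**Definition 2.1.** *Let $v\in L$, $v\ge0$ and $c^Tv=-1$, and let $B$ be the support of $v$. We call $v$ a central ray if*

$$f(x)=c^Tx+\frac1{|B|}\sum_{j\in B}\frac{x_j}{v_j}$$

*vanishes on every vector of $L$ supported in $B$.*

Equivalently, $v$ is the analytic center of a face of $\{v\in L: v\ge0,\ c^Tv=-1\}$; in particular, every vertex is central. A central ray is determined by its support, because two such rays satisfy $\sum_B(v_j/v_j'+v_j'/v_j)=2|B|$.

Let $N$ be the complement of $B$. On $\{Ax=b\}$ the function $f$ depends only on $x_N$. The *residual problem* is to minimize $f$ over the projection of $S$ on the coordinates $N$. Adding a multiple of $v$ makes $x_B$ positive, so this projection is the intersection of the projected affine space with $\{x_N\ge0\}$. Hence the residual problem is again in standard form, possibly with no equations.

The construction can be repeated. A *chain* is a list $v^1,\dots,v^q$ in which each vector is a central ray of the problem left by its predecessors. The supports $B_1,\dots,B_q$ are disjoint. If $N$ now denotes the set of remaining indices, the residual problem of the chain has variables $x_N$ and objective

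$$f(x)=c^Tx+\sum_{i=1}^q\frac1{|B_i|}\sum_{j\in B_i}\frac{x_j}{v^i_j}. \tag{2.5}$$

## §3. Convergence in the Case of Unboundedness

This section describes an arbitrary unbounded run. The main results are the following.

**Theorem 3.1.** *Let $\alpha\in(0,1)$. For every unbounded run there are a chain $v^1,\dots,v^q$, with $q\ge1$ and $N\ne\emptyset$, and numbers $t_i^k\to\infty$ such that*

$$\frac{x_j^k}{t_i^k}\to v_j^i\quad(j\notin B_1\cup\dots\cup B_{i-1}),\qquad r_j^k\to-\frac1{|B_i|v^i_j}\quad(j\in B_i). \tag{3.1}$$

*Moreover, either the function (2.5) is constant on $S$, or all of the following hold.*

(a) *The components $x_N^k$ converge to a point $\bar x_N$.*

(b) *There are $\tau_1>\dots>\tau_q>0$ such that $2^{-k}\log x_j^k\to\tau_i$ for $j\in B_i$.*

(c) *If $\alpha\le2/3$ or the condition F holds, then $\bar x_N$ is an optimal solution of the residual problem.*

(d) *If the condition F holds, then the dual estimates $y^k$ converge. Their limit violates the $j$-th inequality of $A^Ty\le c$ exactly when $x_j^k$ is unbounded.*

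**Theorem 3.2.** *For each $A$ there is a set of cost vectors of Lebesgue measure zero outside which the constant alternative in Theorem 3.1 never occurs, whatever $b$, $\alpha$ and $x^0$ are.*

The proof removes one level at a time, and needs three lemmas. A sequence is *negligible* if it is $O(\exp(-\delta2^k))$ for some $\delta>0$. We write $\varepsilon_k$ for any such sequence. A *perturbed run* is a sequence of positive feasible points that satisfies (2.2) for all large $k$, with $\lambda_k>0$ and $r^k=r(x^k,c^k)$, where $c^k-c$ is negligible. By (2.3), $r^k$ is bounded.

In the three lemmas, $x^k$ is a perturbed run, $c\notin L^\perp$, $t_k=-c^Tx^k$, and $k$ is large.

**Lemma 3.3.** *We have*

$$t_{k+1}-t_k=(1+\varepsilon_k)\lambda_k\|D_kr^k\|^2>0,\qquad \|x^{k+1}-x^k\|\le C(t_{k+1}-t_k). \tag{3.2}$$

*Proof.* Let $\hat r^k=r(x^k,c)$ and $E_k=\|D_k\hat r^k\|>0$. By (2.3), $r^k-\hat r^k$ is negligible. The difficulty is that this error is multiplied by components that may be very large.

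By (2.4),

$$c^TD_k^2r^k=(\hat r^k)^TD_k^2r^k=(c^k)^TD_k^2\hat r^k=(1+\varepsilon_k)E_k^2,$$

so $t_{k+1}-t_k=(1+\varepsilon_k)\lambda_kE_k^2$. Since $x^{k+1}\ge(1-\alpha)x^k$, the vector $D_{k+1}^{-1}(x^{k+1}-x^k)$ is bounded. Its inner product with $-D_{k+1}\hat r^{k+1}$ is $t_{k+1}-t_k$. Therefore

$$\lambda_kE_k^2\le CE_{k+1}.$$

From (2.2) and (2.4) we also have

$$\|x^{k+1}\|\le\|x^k\|+\lambda_k(CE_k^2+\varepsilon_k\|x^k\|^2),\qquad \alpha/\lambda_k\le E_k+\varepsilon_k\|x^k\|.$$

Put $\rho_k=1+\|x^k\|/E_k$. The last three inequalities give, for some $\delta>0$,

$$\rho_{k+1}\le C\max\{\rho_k,\ \exp(-\delta2^k)\rho_k^2\}.$$

Hence the nonnegative numbers $a_k=2^{-k}\log\rho_k$ satisfy

$$a_{k+1}\le a_k-\tfrac12\min\{a_k,\delta\}+C2^{-k}.$$

Summation shows that $a_k\to0$, so $\varepsilon_k\rho_k^2$ is negligible. Consequently $\|D_kr^k\|=(1+\varepsilon_k)E_k$ and $\|D_k^2r^k\|\le CE_k^2$, which proves the lemma.

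**Lemma 3.4.** *Suppose that $t_k\to\infty$. Then there is a central ray $v$, whose support $B$ has a nonempty complement $N$, such that $x^k/t_k-v$ and $r_j^k+1/(|B|v_j)$, $j\in B$, are negligible. Moreover, $x_N^k$ is a perturbed run of the residual problem, with the same step lengths $\lambda_k$.*

*Proof.* By (3.2), $z^k=x^k/t_k$ is bounded. Put $Z_k=\operatorname{diag}(z^k)$ and $\eta_k=t_k/t_{k+1}$, and define $w^k$ by $x^{k+1}-x^k=(t_{k+1}-t_k)Z_kw^k$. Then

$$z_j^{k+1}=z_j^k\bigl(\eta_k+(1-\eta_k)w_j^k\bigr),\qquad w^k=-(1+\varepsilon_k)\frac{Z_kr^k}{\|Z_kr^k\|^2}. \tag{3.3}$$

Since $r^k-c^k$ is a bounded vector of $L^\perp$, we have $(r^k)^Tz^k=-1+O(|\varepsilon_k|+1/t_k)$. Thus $\|Z_kr^k\|$ is bounded above and away from zero, and

$$|w_j^k|\le Cz_j^k,\qquad e^Tw^k=\|w^k\|^2+O(|\varepsilon_k|+1/t_k). \tag{3.4}$$

A blocking index $j$ satisfies

$$w_j^k=-\alpha\eta_k/(1-\eta_k). \tag{3.5}$$

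It follows that $1-\eta_k\ge\theta$ for some $\theta>0$, and $1/t_k$ decreases geometrically.

By (3.3) and (3.4), a component $z_j^k$ that is once below a fixed small number, at a large $k$, decreases geometrically from then on. Let $N$ be the set of these indices and $B$ its complement. The components $z_B^k$ are bounded away from zero, and $l=|B|\ge1$ because $c^Tz^k=-1$.

The numbers $\pi_k=|\varepsilon_k|+1/t_k+\|z_N^k\|$ are summable. Let $\Phi_k=\sum_B\log z_j^k$. By (3.3) and (3.4),

$$\Phi_{k+1}-\Phi_k\le(1-\eta_k)(e^Tw_B^k-l)\le-\theta\|w_B^k-e\|^2+C\pi_k. \tag{3.6}$$

Since $\Phi_k$ is bounded, $w_B^k\to e$. So the blocking indices eventually lie in $N$, and $N\ne\emptyset$. Now (3.4) and (3.5) give $\eta_k\le C\|z_N^k\|$, and (3.3) gives $\|z_N^{k+1}\|\le C\|z_N^k\|^2$. Hence $z_N^k$, $\eta_k$, $1/t_k$ and $\pi_k$ are all negligible.

Let $(v,\bar r)$ be an accumulation point of $(z^k,r^k)$. Then $v\in L$, $c^Tv=-1$, the support of $v$ is $B$, and $\bar r\in c+L^\perp$. By (3.3),

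$$w_j^k=-(1+\varepsilon_k)z_j^kr_j^k\|w^k\|^2, \tag{3.7}$$

so $\bar r_j=-1/(lv_j)$ for $j\in B$. Thus $v$ is the central ray with support $B$, and $z^k\to v$.

For the rate, note that $\bar r^Tz^k=-1+O(1/t_k)$, which gives $\sum_B(z_j^k/v_j-1)=O(\pi_k)$. By strict concavity of the logarithm,

$$\Phi_k-\lim\Phi_i\le C\pi_k-\|z_B^k-v_B\|^2/C.$$

Summing (3.6) from $k$ onward gives

$$\lim\Phi_i-\Phi_k\le-\theta\|w_B^k-e\|^2+C\sum_{i\ge k}\pi_i.$$

Adding these inequalities shows that $z_B^k-v_B$ and $w_B^k-e$ are negligible. By (3.7), so is $r_B^k-\bar r_B$.

Finally, let $L'$ be the projection of $L$ on the coordinates $N$, and let $c'$ be a cost vector of the residual problem. For every $h\in L$,

$$(r_N^k)^Th_N=(c^k)^Th-(r_B^k)^Th_B,\qquad c'^Th_N=c^Th-\bar r_B^Th_B.$$

So $r_N^k$ differs from $c'$, modulo $L'^\perp$, by a negligible vector. Also $(D_k^2r^k)_N\in L'$, and the blocking indices lie in $N$. This proves the last assertion.

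**Lemma 3.5.** *Suppose that $t_k$ is bounded. Then $x^k$ converges to a point $\bar x$, $r_j^k\to0$ whenever $\bar x_j>0$, and $\lambda_k\to\infty$ with $\lambda_k\le C^k$. If $\alpha\le2/3$, then $\bar x$ is optimal.*

*Proof.* By (3.2), $x^k$ converges, and $\|x^k-\bar x\|\le C\Delta_k$, where $\Delta_k=c^T(x^k-\bar x)>0$. Since $\lambda_k\|D_kr^k\|\ge\alpha$, (3.2) also shows that $w^k=D_kr^k/\Delta_k$ is bounded.

Let $J=\{j:\bar x_j=0\}$. For $j\notin J$, (3.2) gives $|r_j^k|\le C\|D_kr^k\|^2\le C\Delta_k^2$, so $w_j^k\to0$. Furthermore,

$$(r^k)^T(x^k-\bar x)=(c^k)^T(x^k-\bar x)=(1+\varepsilon_k)\Delta_k,$$

so $\sum_Jw_j^k\to1$. Hence $s=|J|\ge1$, and $\phi_k=\max_jw_j^k$ is bounded above and away from zero. The claims on $\lambda_k=\alpha/(\phi_k\Delta_k)$ follow, because $C\Delta_k\ge x_j^k\ge(1-\alpha)^k/C$ for $j\in J$.

Let $\alpha\le2/3$. The potential $\Psi_k=s\log\Delta_k-\sum_J\log x_j^k$ is bounded below, so the upper limit of $\Psi_{k+1}-\Psi_k$ is nonnegative. Take a subsequence attaining this upper limit, along which $w^k\to w$ and $r^k\to\bar r$. With $\phi=\max w_j$ and $\mu=\alpha/\phi$, we obtain

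$$0\le s\log(1-\mu\|w\|^2)-\sum_J\log(1-\mu w_j).$$

Put $h=w_J-e/s$ and $\theta=\mu/(1-\mu/s)$. The right side equals

$$s\log(1-\theta\|h\|^2)-\sum_J\log(1-\theta h_j).$$

For $t\le T$ and $0\le T<1$ we have $-\log(1-t)\le t+t^2/(2(1-T))$. Apply this with $T=\theta\max h_j$, for which $1-T=(1-\alpha)\theta/\mu$. Since $e^Th=0$,

$$0\le\theta\|h\|^2\left(\frac{\alpha}{2(1-\alpha)\phi}-s\right).$$

If $h\ne0$, then $\phi>1/s$ and the right side is negative. Hence $w_J=e/s$. It follows that $\bar r\ge0$ and $\bar r^T\bar x=0$. Since $\bar r\in c+L^\perp$, the point $\bar x$ is optimal, and the lemma is proved.

We turn to the proofs of the two theorems.

*Proof of Theorem 3.1.* A run is a perturbed run with $c^k=c$, and $c\notin L^\perp$ because the algorithm does not stop. Since the run is unbounded, Lemma 3.3 gives $t_k\to\infty$.

Apply Lemma 3.4, and apply it again to the residual problem for as long as the residual objective is nonconstant and tends to $-\infty$. The index set shrinks each time, so the process ends with a chain satisfying (3.1). If $f$ is not constant, Lemma 3.5 applies to the last residual problem. It gives (a), and (c) for $\alpha\le2/3$.

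For $j\in B_i$ and large $k$ we have $x_j^{k+1}=x_j^k+\lambda_k|r_j^k|(x_j^k)^2$. By Lemma 3.5 and (3.1),

$$(x_j^k)^2\le x_j^{k+1}\le C^k(x_j^k)^2.$$

Thus $2^{-k}\log x_j^k$ has a finite positive limit, which by (3.1) depends only on $i$. The ratio of a component in $B_{i+1}$ to one in $B_i$ is negligible by Lemma 3.4. This proves (b).

Assume the condition F, and let $J=\{j\in N:\bar x_j=0\}$. The point $\bar x_N$ is the projection of a point of $S$ that vanishes on $J$. Hence the columns of $A$ outside $J$ have rank $m$. The corresponding components of $r^k=c-A^Ty^k$ converge, by (3.1) and Lemma 3.5. Therefore $y^k\to\bar y$ and $r^k\to\bar r$ for some $\bar y$ and $\bar r$.

If $\bar r_j<0$ for some $j\in J$, then $x_j^k$ would eventually increase, which is impossible. So $\bar r_N\ge0$ and $\bar r_N^T\bar x_N=0$, while $\bar r_j<0$ for $j\notin N$. This is (d). By (2.5) and (3.1), $f(x)=b^T\bar y+\bar r_N^Tx_N$ on $S$, which completes the proof of (c).

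*Proof of Theorem 3.2.* If $f$ is constant on $S$, then $f$ vanishes on $L$. The blocking indices eventually lie in $N$, so $h_j\ne0$ for some $h\in L$ and $j\in N$.

By induction on $i$, the ray $v^i$ is determined by $A$, the sets $B_1,\dots,B_i$, and the entries of $c$ in these sets. Changing $c_j$ therefore does not change the chain, and $f(h)=0$ holds for at most one value of $c_j$.

So, for each of the finitely many lists $B_1,\dots,B_q$, the exceptional cost vectors lie in a semialgebraic set that meets every line parallel to the $j$-th axis at most once. Such a set has measure zero. The proof is complete.

From (3.1) we obtain the correct form of [16, Theorem 3.2].

**Corollary 3.6.** *For every unbounded run, $p_j^k\to0$ for $j\notin B_1$, and $p_{B_i}^k/\|p_{B_i}^k\|\to-e/\sqrt{|B_i|}$ for $i=1,\dots,q$.*

**Example 3.7.** Minimize $-x_1-x_2-x_3/4$ subject to $x_4-x_1-x_2-x_3=1$, $x\ge0$, starting from $(6,4,1,12)$. The condition F holds, and

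$$y=\frac{x_1^2+x_2^2+x_3^2/4}{\|x\|^2},\qquad r=(y-1,\ y-1,\ y-\tfrac14,\ -y).$$

The inequality $5(1+x_3)\le x_1+x_2$ holds initially. It implies $1/4<y<1/2$, so it is preserved. Thus $x_3^k=(1-\alpha)^k$ and $\lambda_k\ge4\alpha$. It follows from (2.2) that $x_1^k$, $x_2^k$ and $x_1^k/x_2^k$ tend to infinity.

Three components are unbounded, but $p^k\to-(1,0,0,1)/\sqrt2$. The levels are $B_1=\{1,4\}$ and $B_2=\{2\}$, and $f=\frac12+\frac14x_3$. The method drives $x_3$ to zero although its original cost is negative.

## §4. Oscillation

We now show that convergence can fail in the constant alternative of Theorem 3.1, for every $\alpha$ and under the condition F.

Let $P=\{u\ge0:A'u=b'\}$ be a polyhedron in standard form with a positive point. Let $a^Tu$ be nonnegative and nonconstant on $P$, and put $\xi=1+a^Tu$. Let $h(u)=\operatorname{diag}(u)^2r(u,a)$, computed for $P$. This is the affine scaling direction for maximizing $\xi$, and $a^Th(u)>0$.

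**Definition 4.1.** *A switching sequence is a sequence of positive points of $P$ such that*

$$u^{k+1}=u^k+\beta_kh(u^k),\qquad\min_j u_j^{k+1}/u_j^k=1-\alpha.$$

*A step is up if $\beta_k>0$ and down if $\beta_k<0$. The sequence is tame if $\xi_k$, $|\beta_k|$ and $1/|\beta_k|$ are at most $K^{2^k}$ for some $K$.*

Each step is thus a step of Algorithm A on $P$, for maximizing or minimizing $\xi$ as we please. If $P$ is bounded, every sequence of signs is possible and gives a tame sequence. Indeed, $|\beta_k|\ge\alpha/\|\operatorname{diag}(u^k)a\|$, while $|\beta_k|a^Th(u^k)\le C$ and $a^Th(u^k)\ge(1-\alpha)^{2k}/C$.

We consider two problems in the variables $x\ge0$ and $u\in P$. In the first, $\sigma>0$ is a parameter.

$$\begin{aligned}&\text{minimize }-(x_1+x_2+x_3+x_4)\\&\text{subject to } x_1-x_2=\xi,\quad x_3-x_4-x_5=-\sigma\xi.\end{aligned}\tag{4.1}$$

$$\begin{aligned}&\text{minimize }-(x_3+x_4+x_6+x_7+x_8)\\&\text{subject to } x_1-x_2=\xi,\quad x_3-x_4-x_5=-\xi,\quad x_6-x_7-x_8-x_1-x_2=0.\end{aligned}\tag{4.2}$$

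At every feasible point, $x_1$, $x_4+x_5$ and, in (4.2), $x_6$ are positive. Hence both problems satisfy the condition F if $P$ does.

**Theorem 4.2.** *Let $P=\{u\in R^2_+:u_1+u_2=1\}$ and $\xi=1+u_1$. For every $\alpha\in(0,1)$ there is a nonempty open interval of values $\sigma$ with the following property. From a nonempty relatively open set of starting points, Algorithm A generates an unbounded run of (4.1) with*

$$u_1^{2k}\to\frac1{2-\alpha},\qquad u_1^{2k+1}\to\frac{1-\alpha}{2-\alpha}.$$

**Theorem 4.3.** *For every $\alpha\in(0,1)$, every $P$ and $a$ as above, and every tame switching sequence $u^k$, there is a run of (4.2) whose $u$-components are exactly $u^k$ and whose other eight components tend to infinity.*

Both proofs rest on one description of a step. Write the displayed equations of either problem as $A_0x=\xi g$. Here $g=(1,-\sigma)^T$ in (4.1), while $g=(1,-\sigma,0)^T$ with $\sigma=1$ in (4.2). Let $c_0$ be the cost vector of $x$, and let $D=\operatorname{diag}(x)$.

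With $u$ held fixed, the affine scaling direction is $d=-D^2(c_0+A_0^T\nu)$, where $\nu$ is determined by $A_0d=0$. Solving these equations gives

$$\nu_1=\nu_3\frac{x_1^2-x_2^2}{x_1^2+x_2^2},\qquad\nu_2=\frac{x_3^2-x_4^2}{x_3^2+x_4^2+x_5^2}, \tag{4.3}$$

$$d_1=d_2=\nu_3\frac{2x_1^2x_2^2}{x_1^2+x_2^2},\qquad d_4=(1+\nu_2)x_4^2,\qquad d_5=\nu_2x_5^2,\qquad d_3=d_4+d_5. \tag{4.4}$$

For problem (4.1), read $\nu_3=1$ in these formulas. For problem (4.2),

$$\nu_3=\frac{x_6^2-x_7^2-x_8^2}{x_6^2+x_7^2+x_8^2+4x_1^2x_2^2/(x_1^2+x_2^2)}, \tag{4.5}$$

and $d_j=(1+\nu_3)x_j^2$ for $j=7,8$, while $d_6=d_1+d_2+d_7+d_8$.

Put

$$\Gamma=\nu_1-\sigma\nu_2,\qquad G=A_0D^2A_0^T,\qquad s=D^2A_0^TG^{-1}g,\qquad\omega=g^TG^{-1}g=\|D^{-1}s\|^2.$$

By (2.3), $\|s\|\le C$, and so $\omega\le C/\min_jx_j^2$.

**Lemma 4.4.** *Let $(x,u)$ be a positive feasible point, and let $u^+=u+\beta h(u)$ be a switching step with $\beta\Gamma>0$. Put*

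$$\lambda=\frac{\beta+(\xi^+-\xi)\omega}{\Gamma},\qquad x^+=x+\lambda d+(\xi^+-\xi)s. \tag{4.6}$$

*If $x^+\ge x$, then Algorithm A maps $(x,u)$ to $(x^+,u^+)$.*

*Proof.* The number $\xi^+-\xi$ has the sign of $\beta$, so $\lambda>0$. The displacement preserves all the equations. With $\tilde\nu=\lambda\nu-(\xi^+-\xi)G^{-1}g$ we have $g^T\tilde\nu=\beta$, and hence

$$D^{-2}(x^+-x)=-\lambda c_0-A_0^T\tilde\nu,\qquad\operatorname{diag}(u)^{-2}(u^+-u)\in(g^T\tilde\nu)a+\operatorname{range}A'^T.$$

These relations say that the displacement is $\lambda$ times the affine scaling direction of the whole problem. The smallest ratio of a new component to an old one is $1-\alpha$, so $\lambda$ is the step length in (2.2). The lemma follows.

*Proof of Theorem 4.2.* Use $u_1$, $x_2$, $x_5$ and $\kappa=\sigma x_2x_5/(\xi x_4)$ as coordinates. Let $u_1$ range over a compact subset of $(0,1)$ and $\kappa$ over a compact subset of $(0,1)\cup(1,\infty)$. All the asymptotic formulas below hold uniformly as $x_2,x_5\to\infty$.

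We have $\mu=x_5/x_4=\kappa\xi/(\sigma x_2)\to0$. By (4.3),

$$\nu_1\sim\xi/x_2,\qquad\nu_2\sim\mu,\qquad\Gamma\sim(1-\kappa)\xi/x_2.$$

Take the up step if $\kappa<1$ and the down step if $\kappa>1$. Then

$$\lambda\sim\frac{|\beta|x_2}{\xi|1-\kappa|},\qquad d_2\sim x_2^2,\qquad d_4\sim x_4^2,\qquad d_5\sim\mu x_5^2.$$

Hence $\lambda d_j/x_j\to\infty$ for all five $j$. So Lemma 4.4 applies, $x^+\ge2x$, and $x_j^+\sim\lambda d_j$. This yields

$$\kappa^+\sim\frac{\sigma\lambda x_2^2\mu^3}{\xi^+}\sim\frac{\rho}{\sigma^2}\psi(\kappa),\qquad\text{where }\rho=\frac{|\beta|\xi^2}{\xi^+},\quad\psi(\kappa)=\frac{\kappa^3}{|1-\kappa|}. \tag{4.7}$$

The down and up steps are the contractions $u_1\mapsto(1-\alpha)u_1$ and $u_1\mapsto\alpha+(1-\alpha)u_1$. Applied alternately, they have the attracting two-cycle stated in the theorem. Let $\rho_1$ and $\rho_2$ be the values of $\rho$ at the down and up steps of this cycle.

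Choose $\kappa_2\in(0,1)$ with $\kappa_2\psi(\kappa_2)=81\rho_1/(8\rho_2)$, and put $\sigma^2=27\rho_1/(4\kappa_2)$. Since $\psi(3/2)=27/4$, the map $\rho_1\sigma^{-2}\psi$ sends $3/2$ to $\kappa_2$, and $\rho_2\sigma^{-2}\psi$ sends $\kappa_2$ back to $3/2$.

Now $\psi'(3/2)=0$. Hence, for small $\delta$, these two maps send each of the intervals

$$I_1=[\tfrac32-\delta,\ \tfrac32+\delta],\qquad I_2=[\kappa_2-\delta^{3/2},\ \kappa_2+\delta^{3/2}]$$

into the interior of the other. This remains true for nearby $\sigma$.

By (4.7), it also remains true for the actual step, provided that $u_1$ is close to the corresponding point of the cycle and $x_2,x_5$ are large. These provisos are preserved by the step. Thus every start with $u_1$ near $1/(2-\alpha)$, $\kappa\in I_1$ and $x_2,x_5$ large takes down and up steps alternately forever. This proves the theorem.

*Proof of Theorem 4.3.* In this proof the constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ are absolute. Put $\mu=x_5/x_4$, $\gamma=x_8/x_7$ and $\kappa=\nu_2/\nu_1$, so that $\Gamma=\nu_1(1-\kappa)$. Suppose that

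$$\xi\le x_2\le x_8\le x_7,\qquad2\xi\le x_5\le x_4. \tag{4.8}$$

Then $x_1\asymp x_2$, $x_3\asymp x_4$ and $x_6\asymp x_7$, and (4.3)–(4.5) give

$$\nu_3\asymp\gamma,\qquad\nu_1\asymp\frac{\gamma\xi}{x_2},\qquad\nu_2\asymp\mu,\qquad\kappa\asymp\frac{\mu x_2}{\gamma\xi}, \tag{4.9}$$

$$d_2\asymp\gamma x_2^2,\qquad d_5\asymp\mu x_5^2,\qquad d_j\asymp x_j^2\quad(j=4,7,8).$$

Let $K_k=K_0^{2^k}$, with $K_0$ large enough that $\xi_k$, $\xi_{k+1}$, $|\beta_k|$ and $1/|\beta_k|$ are at most $K_k$. We enlarge $K_0$ further as needed. Let $W_k$ be the set of $x$ that are feasible together with $u^k$ and satisfy (4.8) and

$$x_2,x_5\ge K_k^2,\qquad M\gamma\le K_k^{-4},\qquad\tfrac12\le\kappa\le2.$$

The absolute constant $M\ge1$ is chosen below.

Fix $k$ and write $K=K_k$, $\beta=\beta_k$. Let $x\in W_k$ satisfy $\beta(1-\kappa)>0$. All $x_j$ are at least $K^2$, so (4.6) and (4.9) give

$$\lambda\mu\asymp\frac{|\beta|}{|1-\kappa|}\gtrsim\frac1K,\qquad\mu\lesssim\gamma.$$

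It follows that $\lambda d_j/x_j\gtrsim K$ for all eight $j$. The last term in the formula (4.6) for $x^+$ is $O(K)$. Therefore $x^+\ge2x$, $x_j^+\asymp\lambda d_j$, and Lemma 4.4 applies. In particular,

$$\gamma^+\asymp\gamma^2,\qquad\mu^+\asymp\mu^3,\qquad x_2^+/x_8^+\lesssim\gamma.$$

Thus (4.8) holds at the new point. Choose $M$ so that $\gamma^+\le M\gamma^2$; then $M\gamma^+\le K_{k+1}^{-4}$. Applying (4.9) at both points gives

$$\kappa^+\asymp\frac{\mu^3\lambda\gamma x_2^2}{\gamma^2\xi^+}\asymp\lambda\mu\gamma\,\frac{\xi^2}{\xi^+}. \tag{4.10}$$

We draw three conclusions from (4.10).

1. If $\kappa$ is $1/2$ or $2$, then $\lambda\mu\lesssim K$. So $\kappa^+\lesssim1/K$, and $\kappa^+<1/2$.
2. If $\kappa\to1$ within a compact subset of $W_k$, then $\kappa^+\to\infty$.
3. If $1/2\le\kappa^+\le2$, then $\lambda\mu\gtrsim K^2$. So $x_2^+,x_5^+\gtrsim K^6$, and $x^+\in W_{k+1}$.

Call a path in $W_k$ *crossing* if $\kappa=1/2$ at one end and $\kappa=2$ at the other. Follow such a path from the end at which $\beta(1-\kappa)>0$ until $\kappa$ first equals $1$. On the way, $\kappa^+$ passes continuously from below $1/2$ to infinity. Hence Algorithm A maps some closed subpath to a crossing path in $W_{k+1}$.

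A crossing path exists in $W_0$. Indeed, set $x_2=x_5=x_8=K_0^2$ and $x_7=MK_0^6$, and let $x_4$ increase from $x_5$ to infinity. By (4.9), $\kappa$ passes from above $2$ to $0$.

By induction we obtain nested compact subpaths of the initial path. A point common to all of them generates the required run, and the theorem is proved.

**Corollary 4.5.** *For every $\alpha\in(0,1)$ the following occur on problems (4.2) that satisfy the condition F.*

(a) *With $P$ and $\xi$ as in Theorem 4.2, there is an unbounded run for which the set of accumulation points of $u_1^k$ is $[0,1]$ if $\alpha\le1/2$, and a Cantor set if $\alpha>1/2$. For $\alpha=2/3$ it is the middle-thirds set.*

(b) *With $P=\{u\in R^3_+:u_2+u_3=1\}$ and $\xi=1+u_1+u_2$, there is a run with $\liminf u_1^k=0$ and $\limsup u_1^k=\infty$.*

*Proof.* For (a), use a sequence of signs that contains every finite word. The accumulation points then form the attractor of the two contractions $u_1\mapsto(1-\alpha)u_1$ and $u_1\mapsto\alpha+(1-\alpha)u_1$.

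For (b), we have $h(u)=(u_1^2,\chi,-\chi)$ with $\chi=u_2^2u_3^2/(u_2^2+u_3^2)$. An up step has $\beta=\alpha u_3/\chi\ge\alpha$, and a down step has $|\beta|=\alpha/\max\{u_1,\chi/u_2\}$. Hence

$$\frac{\alpha}{\max\{u_1^k,1\}}\le|\beta_k|\le C(1-\alpha)^{-2k},\qquad u_1^{k+1}\le u_1^k+|\beta_k|(u_1^k)^2,$$

and every switching sequence is tame.

Repeated up steps send $u_1$ to infinity. Repeated down steps send it to zero: either $u_1$ is blocking infinitely often, or eventually $u_1\le\chi/u_2\le u_2\to0$. Alternate sufficiently long blocks of the two kinds and apply Theorem 4.3. This proves the corollary.

The starting points in Theorem 4.3 and Corollary 4.5 are specially chosen. Unlike those of Theorem 4.2, they are not shown to form a set of positive measure.
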